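# When Does Reweighted Least Squares Kernel Based Regression Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust kernel estimators are often computed by repeated weighted least squares fits, with weights $w(r)$ that decrease with the size of the residual $r$. It has been stated that these fits converge for every such weight function. We show that this is false and determine, up to regularity conditions, when it is true. Let $\rho$ be the loss with derivative $\psi(r)=rw(r)$. Assume a mild tail condition on $\psi$ and regular decay of the Fourier transform of $\rho$. Then regularized reweighting converges for all bounded kernels, all starts and all distributions with square integrable response if and only if $\rho$ is convex or quasianalytic, in the sense that a logarithmic integral diverges. Welsch and Cauchy weights always converge. In contrast, every nonzero weight function with a finite rejection point has a distribution for which the fits, with a linear kernel in the plane, circle forever. Failure also occurs for the Gaussian kernel in a suitable dimension: with Tukey's or Hampel's weights for a bounded distribution, and with a specially constructed smooth weight function for a finite sample. The same construction gives a counterexample in $\mathbb R^5$ to the convergence of mean shift with a convex profile.

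## 1 Introduction

Iterative reweighting is the standard way to make least squares robust [Beaton and Tukey, 1974, Holland and Welsch, 1977]. Suykens et al. [2002] applied it to Least Squares Kernel Based Regression (LS-KBR), and Debruyne et al. [2010] developed its theory for general distributions. Their estimator is the limit of the reweighted fits. Their Theorem 2 asserts that this limit exists for every differentiable nonincreasing weight function.

The proof of that theorem shows that the squared increments of the sequence are summable, which does not imply convergence. The same gap is known from the EM algorithm [Boyles, 1983]. It also occurs in the convergence theorem of Comaniciu and Meer [2002] for mean shift, as Li et al. [2007] observed. For convex losses the gap is harmless. However, all weights that reject gross outliers lead to nonconvex losses.

The available remedy is the Kurdyka–Łojasiewicz inequality. It gives convergence in finite dimensions for analytic, semialgebraic and similar objectives [Absil et al., 2005, Ochs et al., 2015], and for mean shift with suitable subanalytic kernels [Yamasaki and Tanaka, 2024]. Averaging over an arbitrary distribution can destroy these properties. In the other direction, descent methods can spiral on specially designed smooth functions [Curry, 1944, Palis and de Melo, 1982, Absil et al., 2005, Besançon and Le, 2026]. In those examples the objective is chosen freely. Here it has to be a positive mixture of translates of one loss.

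In this paper we find out which weight functions allow such behavior. The main results are as follows.

- Reweighting converges, also in infinite dimensional spaces, if $\psi$ is nondecreasing or satisfies quasianalytic derivative bounds (Theorem 1).
- If $\psi$ is not monotone, satisfies a tail condition, and a logarithmic integral of the Fourier transform of the loss is finite, then the fits can have a whole circle of cluster points (Theorem 2). This covers every nonzero weight function with a finite rejection point.
- Under the tail condition and regular Fourier decay, these two results give a necessary and sufficient condition (Theorem 3).
- For the Gaussian kernel in a suitable dimension, reweighting from the least squares fit can fail with the classical rejecting weights. With a suitable smooth weight function it can fail on a finite sample (Theorem 4).
- Mean shift with a smooth convex profile can fail to converge on a finite sample in $\mathbb R^5$ (Theorem 5). We know of no earlier counterexample to the statement of Comaniciu and Meer.

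Section 2 gives the setting, Section 3 the results, and Section 4 applies them to common weight functions. All proofs are in the Appendix.

## 2 Reweighted LS-KBR

### 2.1 Definitions

Let $K$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(x)=K(\cdot,x)$. Let $\lambda>0$, and let $P$ be a distribution of $(X,Y)$ with $\mathbb E_PY^2<\infty$. Empirical distributions are included.

**Definition 1** *A weight function is an even continuous function $w:\mathbb R\to[0,\infty)$ that is nonincreasing on $[0,\infty)$. It has a finite rejection point if its support is bounded. Given a start $f_0\in\mathcal H$, the reweighted fits are*
$$f_{k+1}=\arg\min_{f\in\mathcal H}\ \mathbb E_P\big[w(Y-f_k(X))(Y-f(X))^2\big]+\lambda\|f\|^2. \tag{1}$$
*We call $w$ universally convergent if $(f_k)$ converges in $\mathcal H$ for all $K,\lambda,P$ as above and all $f_0$.*

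The LS-KBR fit is the minimizer in (1) with all weights equal to one. Debruyne et al. [2010] also require $w$ to be differentiable. We drop this to include Huber's and Hampel's weights. Put
$$\psi(r)=rw(r),\qquad \rho(r)=\int_0^r\psi,\qquad J(f)=\mathbb E_P\,\rho(Y-f(X))+\tfrac\lambda2\|f\|^2 .$$

### 2.2 Known properties

The first proposition collects standard facts about reweighting.

**Proposition 1** *Let $S_f=\lambda\,\mathrm{id}+\mathbb E_P[w(Y-f(X))\Phi(X)\otimes\Phi(X)]$ and $\Lambda=\lambda+w(0)\sup_xK(x,x)$. The increments $\Delta_k=f_{k+1}-f_k$ equal $-S_{f_k}^{-1}\nabla J(f_k)$ and satisfy*
$$\lambda\|\Delta_k\|\le\|\nabla J(f_k)\|\le\Lambda\|\Delta_k\|,\qquad J(f_{k+1})\le J(f_k)-\tfrac\lambda2\|\Delta_k\|^2. \tag{2}$$
*The sequence $(f_k)$ is relatively compact and its cluster points are critical points of $J$.*

We call a sequence $(m_k)$ *quasianalytic* if $0<m_1\le m_2\le\cdots$ and $\sum_k1/(km_k)=\infty$. The next result is the Łojasiewicz inequality for Denjoy–Carleman classes [Bierstone and Milman, 2004, Section 6]. It also follows from Rolin et al. [2003] and Kurdyka [1998].

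**Proposition 2** *Let $g$ be smooth near a critical point $v_*\in\mathbb R^d$. Suppose that its derivatives of order $k\ge1$ are bounded there by $C^kk!\,m_1\cdots m_k$, with $(m_k)$ quasianalytic. Then $|g(v)-g(v_*)|^\alpha\le C'|\nabla g(v)|$ near $v_*$, for some $\alpha\in[\frac12,1)$ and $C'<\infty$.*

## 3 Convergence of reweighting

### 3.1 Sufficient conditions

**Theorem 1** *A weight function is universally convergent if $\psi$ is nondecreasing, or if $\psi$ is smooth and*
$$|\psi^{(k)}(r)|\le C(1+r^2)\,k!\,m_1\cdots m_k\qquad(k\ge1,\ r\in\mathbb R) \tag{3}$$
*for a quasianalytic sequence $(m_k)$. In both cases $\sum_k\|\Delta_k\|<\infty$.*

The critical points need not be isolated. By Cauchy's estimates, (3) holds with constant $m_k$ if $\psi$ is bounded and holomorphic in a strip around the real line.

### 3.2 A necessary condition

We use the tail condition
$$\int(1+|r|^\delta)\,|d\psi|(r)<\infty\quad\text{for some }\delta\in(0,1]. \tag{4}$$
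It holds for all weights in Table 1. Define
$$D(\eta)=\int e^{i\eta r}\,d\psi(r),\qquad \hat\rho(\eta)=-\frac{D(\eta)}{\eta^2},\qquad F(s)=\max_{\eta\ge s}|\hat\rho(\eta)| .$$
The function $D$ is real, even, bounded and $\delta$-Hölder. Away from zero, $\hat\rho$ is the Fourier transform of the loss. The decisive quantity is
$$\mathcal I(w)=\int_1^\infty\frac{\log(1/F(s))}{s^2}\,ds\in(-\infty,\infty].$$

**Theorem 2** *Assume that (4) holds, that $\psi$ is not nondecreasing, and that $\mathcal I(w)<\infty$. Let $K$ be the linear kernel on the closed unit disc, so that $\mathcal H=\mathbb R^2$. Then there are $\lambda>0$, a distribution $P$ with $\mathbb E_PY^2<\infty$, and an open set of starts containing zero and the LS-KBR fit, such that from each of these starts the cluster points of $(f_k)$ form a full circle. If $w$ has a finite rejection point, $P$ can be taken with bounded support.*

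Let $w\not\equiv0$ have a finite rejection point. Then (4) holds and $\psi$ is not monotone. The Fourier transform of a nonzero compactly supported $L_2$ function satisfies $\int|\log|\hat\psi(s)||/(1+s^2)\,ds<\infty$ [Paley and Wiener, 1934, Theorem XII]. Since $F(s)\ge|\hat\psi(s)|/s$, we obtain the following.

**Corollary 1** *No nonzero weight function with a finite rejection point is universally convergent, however smooth it is.*

Tukey's biweight satisfies all the conditions of Debruyne et al. [2010], so their Theorem 2 does not hold as stated.

### 3.3 The criterion

We say that $F$ *decays regularly* in either of two cases:

- $F$ decays at least exponentially;
- for large $s$, $\log(1/F(s))$ lies between two positive multiples of a positive function $\Omega(s)$ for which $\Omega(s)/s$ and $\Omega(s)/\sqrt s$ are monotone.

This allows, for instance, all orders $s^a(\log s)^b$.

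**Theorem 3** *Assume (4) and that $F$ decays regularly. Then $w$ is universally convergent if and only if $\psi$ is nondecreasing or $\mathcal I(w)=\infty$.*

### 3.4 The Gaussian kernel and finite samples

The failure is not peculiar to the linear kernel or to distributions with infinite support.

**Theorem 4** *There is a dimension $n$ such that, for the kernel $K(x,x')=\exp(-|x-x'|^2)$ on $\mathbb R^n$, the following hold.*

*(a) There are a $C^\infty$ weight function with finite rejection point, a finite sample and $\lambda>0$ for which the sequence (1), started at the LS-KBR fit, does not converge.*

*(b) Let $w$ be any weight function with support $[-c,c]$, $c>0$, which is $C^\infty$ on some interval $[c-\epsilon,c]$ and has a nonzero left derivative of some order at $c$. Then the same happens for some $\lambda>0$ and some $P$ under which $Y$ is bounded and $X$ takes finitely many values.*

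Mean shift is reweighting for a multivariate location:
$$\theta_{k+1}=\frac{\sum_iw(|x_i-\theta_k|)\,x_i}{\sum_iw(|x_i-\theta_k|)}. \tag{5}$$
Its profile is $q\mapsto\int_q^\infty w(\sqrt t)\,dt$. Theorem 1 of Comaniciu and Meer [2002] states that (5) converges whenever the profile is convex and decreasing.

**Theorem 5** *There are a positive, convex, strictly decreasing $C^\infty$ profile with exponential tail, a finite sample in $\mathbb R^5$ and a start for which (5) does not converge.*

## 4 Examples

### 4.1 Weight functions

| Weights | $w(r)$ | Universally convergent | Reason |
|---|---|---|---|
| Huber | $\min(1,\beta/\lvert r\rvert)$ | yes | $\psi$ monotone |
| Logistic | $\tanh(r)/r$ | yes | $\psi$ monotone |
| Welsch | $e^{-r^2}$ | yes | (3) |
| Cauchy | $(1+r^2)^{-1}$ | yes | (3) |
| Geman–McClure | $(1+r^2)^{-2}$ | yes | (3) |
| Tukey | $(1-r^2)_+^2$ | no | Theorems 2, 4(b) |
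| Andrews | $\sin(r)/r$ on $[-\pi,\pi]$, else $0$ | no | Theorems 2, 4(b) |
| Hampel | $\min\big(1,\frac{b_2-\lvert r\rvert}{b_2-b_1}\big)_+$ | no | Theorems 2, 4(b) |

Table 1: Convergence of reweighting for common weight functions.

On a finite sample, Tukey's and Hampel's weights give a semialgebraic $C^1$ objective in finitely many variables. The Łojasiewicz inequality then holds and the fits converge. For these weights, infinite support is therefore necessary in Theorems 2 and 4(b). The effect is still visible in samples. For i.i.d. data from the distribution of Theorem 2, any fixed number of steps converges almost surely to its population version, by the uniform law of large numbers. So the number of turns made by the sample fits tends to infinity with the sample size.

### 4.2 A family crossing the boundary

Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. For $b\ge0$ let $w_b$ be the density of
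$$\sum_{k\ge1}\frac{U_k}{k\log^b(k+1)}.$$
Convolution preserves symmetric unimodality, so $w_b$ is a weight function. Differentiating one convolution factor at a time gives $\|w_b^{(k)}\|_\infty\le\prod_{j\le k+1}j\log^b(j+1)$. Thus (3) holds with $m_k=2\log^b(k+2)$, which is quasianalytic for $b\le1$. For $b>1$ the support is bounded. Hence $w_b$ is universally convergent exactly when $b\le1$.

## 5 Conclusion

Under the assumptions of Theorem 3, reweighting is guaranteed to converge in exactly two cases: the loss is convex, or it is quasianalytic. Rejecting outliers completely is incompatible with such a guarantee. This supports the logistic weights recommended by Debruyne et al. [2010], and it shows that Welsch and Cauchy weights also always lead to a well defined estimator.

Two limitations remain. The criterion does not cover irregular Fourier decay with $\mathcal I(w)=\infty$. Also, the counterexamples use specially constructed distributions, and we do not claim that failure is typical.

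## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line, except where $c$ is a rejection point.

### Proof of Proposition 1

We have $\nabla J(f)=\lambda f-\mathbb E_P[\psi(Y-f(X))\Phi(X)]$, which is continuous in $f$. The normal equation of (1) is $S_{f_k}\Delta_k=-\nabla J(f_k)$, and $\lambda\le S_f\le\Lambda$. Since $q\mapsto\rho(\sqrt q)$ is concave,
$$\rho(r')\le\rho(r)+\tfrac12w(r)(r'^2-r^2). \tag{6}$$
Hence $J(f_{k+1})\le J(f_k)-\frac12\langle S_{f_k}\Delta_k,\Delta_k\rangle$, which proves (2).

It follows that $(f_k)$ is bounded and $\nabla J(f_k)\to0$. Finally, $\lambda f_{k+1}$ is the image of $w(Y-f_k(X))(Y-f_{k+1}(X))$, which is bounded in $L_2(P)$, under the Hilbert–Schmidt operator $g\mapsto\mathbb E_P[g\Phi]$. This gives relative compactness. ∎

### Proof of Theorem 1

Let $f_*$ be a cluster point. It suffices to show that on a ball around $f_*$, for some $\alpha\in[\frac12,1)$,
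$$|J(f)-J(f_*)|^\alpha\le C\|\nabla J(f)\|. \tag{7}$$
Indeed, put $e_k=J(f_k)-J(f_*)\downarrow0$. While $f_k$ is in the ball, (2) and (7) give $e_k-e_{k+1}\ge ce_k^\alpha\|\Delta_k\|$. By concavity,
$$\|\Delta_k\|\le C\big(e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\big). \tag{8}$$
Once $f_k$ is close enough to $f_*$, the sequence cannot leave the ball and has finite length. This is the argument of Absil et al. [2005].

If $\psi$ is nondecreasing, $J$ is strongly convex and (7) holds with $\alpha=\frac12$. Now assume (3). We combine the reduction of Simon [1983] with the majorant method, used for ultradifferentiable maps by Komatsu [1979].

By (3) and $\mathbb E_PY^2<\infty$, $J$ is smooth. Its Hessian at $f_*$ is $\lambda\,\mathrm{id}$ plus a compact self-adjoint operator. Let $\Pi$ be the orthogonal projection on its finite dimensional null space $V$. The map
$$\Psi(f)=\Pi f+(\mathrm{id}-\Pi)\nabla J(f)$$
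has an invertible derivative at $f_*$. It therefore has a smooth local inverse $\Gamma$ near $v_*=\Pi f_*$, with $\|D\Gamma\|\le B$.

Put $N_0=1$ and $N_k=m_2\cdots m_{k+1}$, so that $N_jN_k\le N_{j+k}$. By (3), the $j$th derivatives of $\Psi$ and $\nabla J$ near $f_*$ have norm at most $A^jj!N_{j-1}$ for some $A$ and all $j\ge1$. Let $g_k=\|D^k\Gamma\|/k!$. Faà di Bruno's formula for $\Psi\circ\Gamma=\mathrm{id}$ gives, for $k\ge2$,
$$g_k\le B\sum_{j=2}^kA^jN_{j-1}\sum_{k_1+\dots+k_j=k,\ k_i\ge1}g_{k_1}\cdots g_{k_j}.$$
Since $N_{j-1}\prod_iN_{k_i-1}\le N_{k-1}$, induction gives $g_k\le N_{k-1}a_k$. Here $a(t)=\sum_{k\ge1}a_kt^k$ solves $a=Bt+B\sum_{j\ge2}(Aa)^j$. This series converges near zero by the analytic implicit function theorem. The same count gives $\|D^k(\nabla J\circ\Gamma)\|\le C^kk!N_{k-1}$.

For $v\in V$ near $v_*$ put $g(v)=J(\Gamma(v))$. We have $\Pi\Gamma(v)=v$ and $\nabla J(\Gamma(v))\in V$, so $\nabla g(v)=\nabla J(\Gamma(v))$. Thus Proposition 2 applies to $g$.

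For $f$ near $f_*$ let $v=\Pi f$. Then $\|f-\Gamma(v)\|\le B\|\Psi(f)-v\|\le B\|\nabla J(f)\|$. Moreover $f-\Gamma(v)$ is orthogonal to $\nabla J(\Gamma(v))$. Consequently
$$|J(f)-g(v)|\le C\|\nabla J(f)\|^2,\qquad\|\nabla g(v)\|\le C\|\nabla J(f)\|.$$
Together with Proposition 2 this proves (7). ∎

### Proof of Theorem 2

Let $Q=[-1,1]^2$. For a nonnegative measure $\nu$ on $\{|x|\le1\}\times\mathbb R$ put
$$U_\nu(\theta)=\int\rho(y-x\cdot\theta)\,d\nu,\qquad\operatorname{cost}(\nu)=\int(1+y^2)\,d\nu.$$
On $Q$ we have $0\le U_\nu\le C\operatorname{cost}(\nu)$. We first show that every function in a space containing bump functions is of the form $U_\nu$ on $Q$, up to a constant. We then build a spiral in that space.

**Step 1: the function space.** Since $\mathcal I(w)<\infty$, $F$ is positive. Let $\mu_k=\min\{s\ge1:F(s)\le e^{-k}\}$ for $k\ge1$. The number of $\mu_k\le s$ is $\lfloor\log^+(1/F(s))\rfloor$. Integrating against $s^{-2}$ shows that $\sum1/\mu_k<\infty$. Define the increasing function
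$$\omega(s)=2\sum_k\log(1+s^2/\mu_k^2).$$
It satisfies
$$e^{-\omega(s)}\le eF(s)\le Cs^{-2}\quad(s\ge1),\qquad\omega(ts)\le t^2\omega(s)\quad(t\ge1). \tag{9}$$
Put $q=1+6/\delta$. Let $\mathcal B$ be the Banach space of functions on $\mathbb R^2$, $2\pi$-periodic in each variable, with
$$\|g\|_{\mathcal B}=\sum_{m\in\mathbb Z^2}|\hat g(m)|\,e^{q\omega(|m|)}<\infty.$$
By (9), $\mathcal B$ embeds in $C^1$. We identify functions supported in $(-\pi,\pi)^2$ with their periodic extensions.

For every $A>0$ there are probability densities $\kappa$ on $\mathbb R^2$, supported arbitrarily close to zero, with
$$|\hat\kappa(\xi)|\le Ce^{-A\omega(|\xi|)}. \tag{10}$$
The construction is classical. The uniform density on $[-2a,2a]$ has Fourier transform bounded by $(1+a^2\xi^2)^{-1/2}$. Convolve these densities for $a=1/\mu_k$, using each $\lceil8A\rceil$ times. Shrinking finitely many of the $a$ makes the support as small as desired and changes only $C$. Then take the product over the two coordinates and use (9).

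Call a function $b$ of one variable *$\epsilon$-small* if
$$b(t)=\sum_{j=0}^3\int_{-1}^1t^je^{ist}\,d\pi_j(s)$$
for complex measures $\pi_j$ whose total variations sum to at most $\epsilon$. By Taylor's formula, for $|s|\le1$ the functions $e^{ist}-1$ and $(1-\cos st)/s^2-t^2/2$ are $C|s|$-small.

**Lemma 1** *There is a real function $\Theta$, equal to one on $Q$ and supported in $[-3,3]^2$, such that*
$$\|\Theta(\theta)e^{im\cdot\theta}b(x\cdot\theta)\|_{\mathcal B}\le C\epsilon\,e^{(q+1)\omega(|m|)}$$
*for all $m\in\mathbb Z^2$, $|x|\le1$ and $\epsilon$-small $b$.*

*Proof.* Choose $\gamma>0$ with $q(1+\gamma)^2=q+1$. Treating $|l|\le\gamma|m|$ and $|l|>\gamma|m|$ separately, (9) gives
$$q\,\omega(|m+l|)\le(q+1)\omega(|m|)+C_q\,\omega(|l|).$$
Take $\kappa$ as in (10) with $A=4(C_q+2)$ and support in $[-\frac14,\frac14]^2$. Put $\Theta=1_{[-2,2]^2}*\kappa^{*4}$. Each term in a derivative of $\hat\Theta$ of order at most three retains a factor $\hat\kappa$, so these derivatives satisfy (10).

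Hence the Fourier coefficient at $m+l$ of $\Theta e^{im\cdot\theta}(x\cdot\theta)^je^{isx\cdot\theta}$ is at most $Ce^{-A\omega(|l-sx|)}\le Ce^{-A\omega(|l|)/4}$. The lemma follows because $\sum_le^{-2\omega(|l|)}<\infty$. ∎

**Step 2: representation by positive measures.**

**Lemma 2** *For every real $g\in\mathcal B$ there is a nonnegative measure $\nu$ of finite cost such that $g-U_\nu$ is constant on $Q$.*

*Proof.* Let $p(y)=\int b(s)e^{isy}ds$ with $b$ smooth and compactly supported. Two integrations by parts give
$$\frac{d^2}{dt^2}\int\rho(y-t)p(y)\,dy=\int b(s)D(s)e^{ist}ds. \tag{11}$$
If $b$ vanishes near zero, we may apply this to $-b(s)/s^2$ and obtain
$$\int\rho(y-t)p(y)\,dy=\int b(s)\hat\rho(s)e^{ist}ds. \tag{12}$$

Fix a smooth even probability density $a$, supported in $[-1,1]$, such that $\chi(y)=\int a(\zeta)e^{i\zeta y}d\zeta\ge0$. A convolution square will do. Since $\psi$ is not nondecreasing, neither are all its mollifications. So $\int\chi((r-r_0)/\ell)\,d\psi(r)<0$ for some $r_0$ and $\ell>0$. Also $D(0)=2\psi(\infty)\ge0$. Symmetrizing and scaling, we find an even $p\ge0$ of the above form with $\int p\,d\psi=-D(0)$.

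For $\eta\ge1$ and large $L$, formulas (11) and (12) give
$$\begin{aligned}
\int\rho(y-t)\chi(y/L)e^{i\eta y}dy&=e^{i\eta t}\big(\hat\rho(\eta)+b_1(t)\big),\\
\int\rho(y-t)\chi(y/L)\,dy&=\text{const}+\tfrac12D(0)t^2+b_2(t),\\
L^2\int\rho(y-t/L)p(y)\,dy&=\text{const}-\tfrac12D(0)t^2+b_3(t),
\end{aligned}$$
where $b_1,b_2,b_3$ are $CL^{-\delta}$-small, uniformly in $\eta$. Indeed, the first integral equals $e^{i\eta t}\int a(\zeta)\hat\rho(\eta+\zeta/L)e^{i\zeta t/L}d\zeta$, and $\hat\rho$ is bounded and $\delta$-Hölder on $[\frac12,\infty)$. The other two are even in $t$. Integrating (11) twice writes them as mixtures of $(1-\cos st)/s^2$ with $|s|\le C/L$. The mixing measures have bounded variation and total masses $D(0)+O(L^{-\delta})$ and $-D(0)$.

Let $m\in\mathbb Z^2\setminus\{0\}$ and $\beta\in\mathbb R$. Choose $\eta\ge|m|$ with $|\hat\rho(\eta)|=F(|m|)$. Put $x=m/\eta$ and $L=(C_0e^{2\omega(|m|)})^{1/\delta}$. With $\pm$ the sign of $\hat\rho(\eta)$, consider the nonnegative measure
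$$\nu_{m,\beta}=\frac1{F(|m|)}\Big[\delta_x\otimes\chi(y/L)\big(1\pm\cos(\eta y+\beta)\big)dy+L^2\,\delta_{x/L}\otimes p(y)\,dy\Big].$$
The two quadratic terms cancel. By Lemma 1 and (9), on $Q$ we have
$$\cos(m\cdot\theta+\beta)=U_{\nu_{m,\beta}}(\theta)+\text{const}+r_{m,\beta}(\theta)$$
with $r_{m,\beta}$ real and
$$\|r_{m,\beta}\|_{\mathcal B}\le CL^{-\delta}e^{(q+2)\omega(|m|)}\le\tfrac12e^{q\omega(|m|)},$$
once $C_0$ is fixed large enough. Moreover $\operatorname{cost}(\nu_{m,\beta})\le CL^3/F(|m|)\le Ce^{q\omega(|m|)}$.

Write $g=\hat g(0)+\sum_{m\ne0}|\hat g(m)|\cos(m\cdot\theta+\beta_m)$ and sum these representations. We get $g=U_\nu+\text{const}+g'$ on $Q$, with $\operatorname{cost}(\nu)\le C\|g\|_{\mathcal B}$ and $\|g'\|_{\mathcal B}\le\frac12\|g\|_{\mathcal B}$. Repeat with $g'$ and add the resulting measures. ∎

**Step 3: a spiral in $\mathcal B$.** We adapt the spiral valleys cited in the introduction. Let $\mathbb D\subset Q$ be the open disc with center $(\frac5{12},0)$ and radius $\frac12$. Let $\varphi$ be the polar angle about its center and put
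$$\sigma=1/\operatorname{dist}(\cdot,\partial\mathbb D),\qquad h=\sigma+2\cos(\sigma-\varphi).$$
The origin has $\sigma=12$. Since $\partial_\sigma h+\partial_\varphi h=1$, the unit vector $\mathbf e=\nabla h/|\nabla h|$ is defined on the punctured disc.

Let $\beta$ now be a smooth function equal to one on $(-\infty,0]$ and to zero on $[2,\infty)$, with $\beta'<0$ in between. For $j\ge5$, the function $B_j=\beta(h-j)$ extends smoothly to the plane, with compact support in $\mathbb D$. It is locally constant off the compact set $K_j=\{j\le h\le j+2\}$.

Choose $\epsilon_j$ so small that on every disc of radius $\epsilon_j$ meeting $K_j$, the function $h$ is defined and varies by at most $\frac14$, and $\mathbf e$ varies by at most $1/j$. Take $\kappa_j$ as in (10), with $A=q+2$ and support within distance $\epsilon_j$ of zero. Then $B_j*\kappa_j$ lies in $\mathcal B$ and has compact support in $\mathbb D$. For sufficiently small $c_j>0$, the function
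$$G=\sum_{j\ge5}c_j\,B_j*\kappa_j$$
belongs to $\mathcal B$ and satisfies $|\nabla G|\le\sigma^{-3}$ on $\mathbb D$.

The vector $-\nabla(B_j*\kappa_j)(\theta)$ is a nonnegative mixture of unit vectors within $1/j$ of $\mathbf e(\theta)$. It vanishes unless $j-\frac14\le h(\theta)\le j+\frac94$, and it is nonzero if $j+\frac12\le h(\theta)\le j+\frac32$. This has two consequences.

(i) Every critical point of $G$ in $\mathbb D$ is the center or has $h<5.5$, so it has $G\ge\sum_{j\ge6}c_j$. On the annulus $\{\sigma>11\}$ we have $h>9$, so $G\le\sum_{j\ge7}c_j$.

(ii) As $\sigma\to\infty$, $\nabla G/|\nabla G|+\mathbf e\to0$ uniformly.

**Step 4: the distribution.** By Lemma 1, $\Theta|\theta|^2\in\mathcal B$. Lemma 2 gives $\nu_0,\nu_1$ with $U_{\nu_0}=-\frac12|\theta|^2$ and $U_{\nu_1}=G$ on $Q$, up to constants. If $w$ vanishes outside $[-c,c]$, clip $y$ to $[-c-2,c+2]$ in both measures. This changes nothing on $Q$. Averaging $\nu_0$ with its image under $y\mapsto-y$, we may also assume $\int xy\,d\nu_0=0$.

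For $0<\tau\le1$ let $M$ be the mass of $\nu=\nu_0+\tau\nu_1$. Put $P=\nu/M$ and $\lambda=1/M$. Then $J=\tau G/M+\text{const}$ on $Q$. The LS-KBR fit is
$$\tau\Big(\mathrm{id}+\int xx^t\,d\nu\Big)^{-1}\int xy\,d\nu_1=O(\tau).$$
For small $\tau$ it lies, like the origin, in the annulus $\{\sigma>11\}$.

Start anywhere in this annulus. By (2), $|\Delta_k|\le\sigma_k^{-3}$, so the fits stay in $\mathbb D$. By (i) and Proposition 1 they have no cluster point in $\mathbb D$. Hence $\sigma_k\to\infty$. The increments of $\sigma_k$ tend to zero, and we can choose real values of $\varphi_k$ whose increments do too.

Put $\vartheta=\sigma-\varphi$. Then
$$\nabla h=(1-2\sin\vartheta)\nabla\sigma+2\sin\vartheta\,\nabla\varphi .$$
Here $\nabla\sigma=\sigma^2\mathbf n$, with $\mathbf n$ the outward radial unit vector, and $\nabla\varphi$ is bounded near $\partial\mathbb D$.

Suppose that $k$ is large and $\sin\vartheta_k\ge\frac34$. By (ii), $\nabla J(f_k)$ has direction $\mathbf n+o(1)$. So does $\nabla\vartheta$ along the whole step. Proposition 1 gives
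$$\Delta_k\cdot\nabla J(f_k)\le-\tfrac\lambda\Lambda|\Delta_k|\,|\nabla J(f_k)|,$$
and therefore $\vartheta_{k+1}<\vartheta_k$.

Since its increments tend to zero, $\vartheta_k$ eventually cannot cross any band $\{\sin\vartheta\ge\frac34\}$ upwards. It is thus bounded above, and $\varphi_k=\sigma_k-\vartheta_k\to\infty$ with vanishing increments. The cluster set is all of $\partial\mathbb D$. ∎

### Proof of Theorem 3

By Theorems 1 and 2, it suffices to derive (3) from regular decay and $\mathcal I(w)=\infty$. Under exponential decay take $\Omega(s)=cs$. Otherwise $\Omega(s)/s$ is eventually nonincreasing, and divergence of the integral forces $\Omega(s)/\sqrt s$ to be eventually nondecreasing.

Make $\Omega$ linear on an initial interval and multiply it by a small constant. Then both monotonicity properties hold on $(0,\infty)$, we have $\int_1^\infty\Omega(s)s^{-2}ds=\infty$, and $|D(\eta)|\le Ce^{-\Omega(|\eta|)}$.

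Define $s_k$ by $\Omega(s_k)=k$ and put $m_k=s_k/k$. Then $m_k$ is nondecreasing, $m_k/k$ is nonincreasing, and
$$\sum_k\frac1{km_k}=\int_0^\infty\frac{\lfloor\Omega(s)\rfloor}{s^2}\,ds=\infty.$$
For $t\ge1$ we have $\Omega(ts_k)\ge k\sqrt t$. Since $te^{-\sqrt t}<1$, Fourier inversion gives
$$\|\psi^{(k+1)}\|_\infty\le Cs_k^{k+1}\Big(1+\int_1^\infty(te^{-\sqrt t})^kdt\Big)\le Cs_k^{k+1}.$$
Also $\psi'$ is bounded. Using $m_k\le(k/j)m_j$ for $j\le k$, we conclude that
$$\|\psi^{(k)}\|_\infty\le Ck^km_k^k\le Ce^{2k}k!\,m_1\cdots m_k .$$
This is (3) for the quasianalytic sequence $(e^2m_k)$. ∎

### Proof of Theorem 4

With finitely many design points, the objective must be assembled from finitely many functions of one variable. We therefore need a different spiral.

Let $Z$ be a compact set of critical points of a smooth function $G$. Call $T$ a *descent map for $G$ near $Z$* if, on a neighborhood of $Z$,
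$$c|\nabla G(\theta)|\le|T\theta-\theta|\le C|\nabla G(\theta)|,\qquad G(T\theta)\le G(\theta)-c|T\theta-\theta|^2.$$
This property is unaffected by smooth changes of coordinates and by increasing affine transformations of $G$.

**Lemma 3** *There are a circle $Z$ in the unit sphere of $\mathbb R^5$ and a function $G$ on $\mathbb R^5$, equal to a polynomial of degree eight plus $C^\infty$ functions of single coordinates, with the following property. Let $l\ge0$. Let $E(\theta,z)$ be smooth near $Z\times\{0\}\subset\mathbb R^5\times\mathbb R^l$, and suppose that at $z=0$ both $E$ and $\nabla_zE$ vanish and $\nabla_z^2E$ is positive definite. Then $Z\times\{0\}$ consists of local minima of $G+E$, and every descent map for $G+E$ near this set has a nonconvergent orbit in any given neighborhood of it.*

*Proof.* Write $\theta=(p_1,p_2,v,s_1,s_2)$ and $Z=\{|p|=1,\ v=s_1=s_2=0\}$. Put $\sigma=1/|v|$, $a=e^{-\sigma}$ and $\alpha(v)=a(\cos\sigma,\sin\sigma)$. The curve $\alpha$ extends smoothly to $v=0$, where all its derivatives vanish.

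Let $\iota_i$ be the local inverse of $v\mapsto v+\alpha_i(v)$, and consider the Fenchel–Young gaps
$$E_i=\int_{v+\alpha_i(v)}^{s_i}(\iota_i(t)-v)\,dt,\qquad i=1,2.$$
Each is a function of $v$, plus a function of $s_i$, minus $vs_i$. With $b=(s_1-v,s_2-v)$, define near $Z$
$$G=E_1+E_2+(|p|^2-1)^2+B,\qquad B=\big(|b|^2+30(p\cdot b)^2\big)^2 .$$
Extend the functions of one variable smoothly to $\mathbb R$.

Write $\tilde G=G+E$. Use as coordinates the angle $\varphi$ of $p$, the variable $v$, and $N=(b-\alpha(v),|p|^2-1,z)$. At $N=0$ the function $\tilde G-B$ and its gradient vanish, and its Hessian in $N$ is positive definite. Near $Z\times\{0\}$ this gives
$$\tilde G\asymp|N|^2+a^4,\qquad c|N|-Ca^3\le|\nabla\tilde G|\le C\tilde G^{1/2}. \tag{13}$$
An orbit starting there with a sufficiently small value of $\tilde G$ makes small steps and decreases $\tilde G$. It therefore stays in any prescribed neighborhood.

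*There is no critical point with small $v>0$.* At such a point $z=0$, so $\nabla E=0$, and $|N|\le Ca^3$ by (13). Also $\partial_\varphi B=0$. The function $B$ is invariant under simultaneous rotation of $p$ and $b$, and homogeneous of degree four in $b$. Hence $\nabla_bB=4Bb/|b|^2$. Since $\alpha\cdot\alpha'=a^2/v^2$ and $|\alpha'|=\sqrt2a/v^2$,
$$\partial_v\tilde G=\frac{4B}{|b|^2}\,\frac{a^2}{v^2}\big(1+O(a^2)\big)+O(a^6)>0,$$
which is a contradiction.

Call a point *low* if $|N|\le a^{5/2}$. At low points with $v\ne0$,
$$\tilde G^{1/2}=(1+o(1))\,e^{-2\sigma}\big(1+30\cos^2(\sigma-\varphi)\big)\qquad(v\to0). \tag{14}$$
At points that are not low, (13) gives $|\nabla\tilde G|\ge c|N|\ge c\tilde G^{5/8}$. As in (8), the length of a step from such a point is at most $C$ times the decrease of $\tilde G^{3/8}$.

Start at a low point with $v>0$ very small. The step from a low point has length $O(a^2)$. All subsequent steps before the next low point have total length $O(a^{3/2})$. This is $o(v^2)$, so $v$ stays positive. A next low point exists, since otherwise the orbit would converge to a critical point with $v>0$.

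All cluster points are critical, so $v_k\to0$. Along the successive low points, $\sigma$ thus tends to infinity with vanishing increments. Suppose the orbit converges, with limiting angle $\varphi_*$. Compare the first low points at which $\sigma-\varphi_*$ exceeds $j\pi+\pi/2$ and $j\pi+\pi$. By (14), the ratio of the later to the earlier value of $\tilde G^{1/2}$ tends to $31e^{-\pi}>1$ as $j\to\infty$. This contradicts descent. ∎

**Lemma 4** *There are distinct points $\xi_0,\dots,\xi_n\in\mathbb R^n$, with Gaussian Gram matrix $\mathbf K$, such that the following holds. For every $R>0$ there are smooth functions $\gamma_i$ and a compact set $Z'\subset(-R,R)^{n+1}$ of critical points of*
$$I(u)=\sum_{i=0}^n\gamma_i(u_i)+\tfrac12u^t\mathbf K^{-1}u$$
*such that every descent map for $I$ near $Z'$ has a nonconvergent orbit in $(-R,R)^{n+1}$.*

*Proof.* It suffices to treat one $R$, because $t^2I(u/t)$ has the same form as $I$. Polynomials are linear combinations of powers of linear forms. So the function of Lemma 3 can be written, for $|\theta|\le2$, as $G(\theta)=\sum_{i=1}^n\tilde g_i(x_i\cdot\theta)$, with unit vectors $x_i$ and smooth compactly supported $\tilde g_i$. Completing each $x_i$ to an orthonormal basis, with zero functions for the new vectors, we may assume $\sum_ix_ix_i^t=\frac n5\mathrm{id}$.

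For small $\epsilon>0$, the functions $g_i(t)=\tilde g_i(t)-5t^2/(2n\epsilon^2)$ are concave, and
$$\sum_ig_i(x_i\cdot\theta)+\frac{|\theta|^2}{2\epsilon^2}=G(\theta).$$
Take $\xi_0=0$, and choose the other points with
$$|\xi_i|^2=\log\frac1{2\epsilon},\qquad\xi_i\cdot\xi_j=\tfrac12\log\frac{2+x_i\cdot x_j}4\quad(i\ne j).$$
For small $\epsilon$ this prescribes a positive definite matrix, so such points exist. They satisfy $\mathbf K_{0i}=2\epsilon$ and $\mathbf K_{ij}=\epsilon^2(2+x_i\cdot x_j)$ for distinct $i,j\ge1$.

Put $\gamma_0(t)=t^2/2$, $d=1-3\epsilon^2$ and $\bar u=(u_1,\dots,u_n)$, and let $\mathbf X$ have rows $x_i^t$. By the Sherman–Morrison formula, the block of $(\mathbf K^{-1}+e_0e_0^t)^{-1}$ with indices $1,\dots,n$ is $d\,\mathrm{id}+\epsilon^2\mathbf X\mathbf X^t$. Hence, for a linear form $\ell$ and some $c>0$,
$$\gamma_0(u_0)+\tfrac12u^t\mathbf K^{-1}u=c\big(u_0-\ell(\bar u)\big)^2+\min_\theta\Big[\frac{|\bar u-\mathbf X\theta|^2}{2d}+\frac{|\theta|^2}{2\epsilon^2}\Big].$$
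Let $\tilde I(u,\theta)$ be $I(u)$ with this minimum left unperformed. Then $\tilde I-I$ is a positive definite quadratic form in $\theta-\theta(u)$, where $\theta(u)$ is linear in $u$.

For $i\ge1$ define $\gamma_i(u)=\max_t[g_i(t)-(u-t)^2/(2d)]$. This is smooth, because $t\mapsto t-d\,g_i'(t)$ is a diffeomorphism of $\mathbb R$. The function $\gamma_i(u)+(u-t)^2/(2d)-g_i(t)$ is nonnegative, vanishes at $u=t-d\,g_i'(t)$, and has positive second derivative in $u$. It follows that
$$\tilde I(u,\theta)=G(\theta)+E(\theta,u-u(\theta))$$
for a smooth map $u(\theta)$ and a function $E$ as in Lemma 3.

Put $Z'=u(Z)$, and take $R$ large enough. If $T$ is a descent map for $I$, then $(u,\theta)\mapsto(Tu,\theta(Tu))$ is one for $\tilde I$, as is seen in the coordinates $(u,\theta-\theta(u))$. Lemma 3 gives a nonconvergent orbit. Since $\theta_k=\theta(u_k)$ for $k\ge1$, the sequence $(u_k)$ does not converge. ∎

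We now prove the theorem. We use measures $\nu$ concentrated on $\{\xi_0,\dots,\xi_n\}\times\mathbb R$, with mass $M$, and put $P=\nu/M$ and $\lambda=1/M$. The fits lie in the span of the $\Phi(\xi_i)$. We identify them with their vectors of values $u$, so that $\|f\|^2=u^t\mathbf K^{-1}u$. By (2) and Lemma 4, there is a nonconvergent orbit as soon as $MJ$ equals $I$ on $[-R,R]^{n+1}$, up to a translation and an additive constant.

(a) Put $r_i=3R(i+1)$. For a large constant $A$ prescribe
$$\psi(r_i-t)=A-\gamma_i'(t),\qquad|t|\le R.$$
On these disjoint intervals $w(r)/A$ tends to $1/r$ in $C^1$ as $A\to\infty$. So for large $A$, $w$ extends to a compactly supported $C^\infty$ weight function. Let $u^*=A\mathbf K\mathbf 1$, and give unit mass to each observation $(\xi_i,u_i^*+r_i)$. The linear terms cancel, and $MJ(u^*+u)=I(u)+\text{const}$.

(b) Choose $R$ so small that $k(t)=\psi(c-t)$ is smooth on $[0,3R]$. Let $j$ be the least order with $k^{(j)}(0+)\ne0$. Modify $-\gamma_i'$ outside $[-R,R]$ to a smooth function $\phi_i$ vanishing near $-2R$, and consider
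$$\int_{-2R}^tk(t-y)\,p_i(y)\,dy=\phi_i(t),\qquad-2R\le t\le R.$$
Differentiating $j+1$ times gives an equivalent Volterra equation of the second kind. It has a continuous solution $p_i$.

Let $\nu_i$ have density $p_i(y-c)$ on $[c-2R,c+R]$, plus a constant on $[-c-R,c+R]$ large enough to make it nonnegative. Since $\psi$ is odd and supported in $[-c,c]$, the constant contributes nothing to $\int\psi(y-t)\,d\nu_i$ for $|t|\le R$. Hence $\int\rho(y-t)\,d\nu_i=\gamma_i(t)+\text{const}$ there. Take $\nu=\sum_i\delta_{\xi_i}\otimes\nu_i$.

It remains to arrange the start. In both cases add at each $\xi_i$ two observations of unit mass, with responses $b_i+L$ and $b_i-L$, and update $M$ and $\lambda$. The LS-KBR fit does not depend on $L$ and is an invertible affine function of $(b_i)$. We can thus make it the first point of the nonconvergent orbit. For large $L$ the new observations have weight zero along this orbit, so the orbit is unchanged. ∎

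### Proof of Theorem 5

Choose a finite set of unit vectors in $\mathbb R^5$ that is invariant under permutations and sign changes of the coordinates, and on which no nonzero homogeneous polynomial of degree at most 16 vanishes. List each vector 17 times, as $e_1,\dots,e_n$, with the first five linearly independent. Then $\sum e_i=0$ and $\sum e_ie_i^t=\frac n5\mathrm{id}$. Take distinct $r_i>0$ and put
$$x_i=r_ie_i,\qquad t_i(\theta)=\tfrac12|\theta|^2-x_i\cdot\theta=\tfrac12\big(|\theta-x_i|^2-r_i^2\big).$$

A polynomial of degree at most 16 that vanishes at all $x_i$ vanishes on each line $\mathbb Re_i$, and is therefore zero. By duality, for $k\le16$ the powers $(z-x_i\cdot\theta)^k$ span the homogeneous polynomials of degree $k$ in $(z,\theta)$. Substituting $z=|\theta|^2/2$ shows that every homogeneous polynomial of degree $k$ in $\theta$ is a linear combination of the $t_i^k$.

With $\gamma=\frac5n\sum1/r_i$, the polynomial $\sum_i\big(t_i/r_i-\gamma t_i^2/(2r_i^2)\big)$ has only terms of degrees three and four in $\theta$. Cancel them with multiples of $t_i^3$ and $t_i^4$. This gives polynomials $\ell_i$ with
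$$\ell_i'(0)=1/r_i,\qquad\ell_i''(0)<0,\qquad\sum_i\ell_i(t_i(\theta))\equiv0.$$

Choose $R>0$ so small that the intervals $r_i^2/2+[-R,R]$ are disjoint and positive. We also require that $r_i^2/2+t\mapsto\ell_i'(t)$ is positive and strictly decreasing on their union, with negative derivative. Take a ball around zero on which all $|t_i|\le R$ and $(t_1,\dots,t_5)$ is a coordinate system.

Let $G$ and $Z$ be as in Lemma 3, and take $\epsilon$ so small that the coordinate image of the ball contains $\epsilon Z$. The polynomial part of $G((t_1,\dots,t_5)/\epsilon)$ has degree at most 16 in $\theta$. Hence
$$G\big((t_1,\dots,t_5)/\epsilon\big)=\sum_ig_i(t_i(\theta))$$
for smooth functions $g_i$. For small $\tau>0$, the prescription
$$w\Big(\sqrt{r_i^2+2t}\Big)=\ell_i'(t)+\tau g_i'(t),\qquad|t|\le R,$$
extends to a positive $C^\infty$ weight function that is constant near zero and has a Gaussian tail. Its profile has the stated properties. On the ball,
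$$J(\theta):=\sum_i\rho(|\theta-x_i|)=\tau G\big((t_1,\dots,t_5)/\epsilon\big)+\text{const}.$$
The mean shift map is $\theta\mapsto\theta-\nabla J(\theta)/\sum_iw(|\theta-x_i|)$. By (6) it is a descent map for $J$. Lemma 3 with $l=0$ gives a nonconvergent orbit. ∎

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547, 2005.

A.E. Beaton and J.W. Tukey. The fitting of power series, meaning polynomials, illustrated on band-spectroscopic data. *Technometrics*, 16:147–185, 1974.

M. Besançon and T.Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

E. Bierstone and P.D. Milman. Resolution of singularities in Denjoy–Carleman classes. *Selecta Mathematica*, 10:1–28, 2004.

R.A. Boyles. On the convergence of the EM algorithm. *Journal of the Royal Statistical Society B*, 45:47–50, 1983.

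D. Comaniciu and P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24:603–619, 2002.

H.B. Curry. The method of steepest descent for non-linear minimization problems. *Quarterly of Applied Mathematics*, 2:258–261, 1944.

M. Debruyne, A. Christmann, M. Hubert, and J.A.K. Suykens. Robustness of reweighted least squares kernel based regression. *Journal of Multivariate Analysis*, 101:447–463, 2010.

P.W. Holland and R.E. Welsch. Robust regression using iteratively reweighted least-squares. *Communications in Statistics – Theory and Methods*, 6:813–827, 1977.

H. Komatsu. The implicit function theorem for ultradifferentiable mappings. *Proceedings of the Japan Academy A*, 55:69–72, 1979.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48:769–783, 1998.

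X. Li, Z. Hu, and F. Wu. A note on the convergence of the mean shift. *Pattern Recognition*, 40:1756–1762, 2007.

P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM Journal on Imaging Sciences*, 8:331–372, 2015.

R.E.A.C. Paley and N. Wiener. *Fourier Transforms in the Complex Domain*. American Mathematical Society, 1934.

J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.

J.-P. Rolin, P. Speissegger, and A.J. Wilkie. Quasianalytic Denjoy–Carleman classes and o-minimality. *Journal of the American Mathematical Society*, 16:751–777, 2003.

L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Annals of Mathematics*, 118:525–571, 1983.

J.A.K. Suykens, J. De Brabanter, L. Lukas, and J. Vandewalle. Weighted least squares support vector machines: robustness and sparse approximation. *Neurocomputing*, 48:85–105, 2002.

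R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 46, 2024.
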